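# On the Running Time of Alternating Minimization for Mixture of Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization (AM) is the standard way to fit a mixture of linear regressions under the min-loss. From a good initialization it converges quickly, and from a bad one it may reach a poor local minimum. We ask whether a bad initialization can also cost time. For the closely related $k$-means method, slow instances exist, but a small Gaussian perturbation makes the running time polynomial from every initialization. We show that regression behaves differently, already with two lines. First, there are datasets on which randomly initialized AM takes $2^{\Omega(n)}$ iterations. Second, long runs occur in ordinary random data. Draw $n$ samples from the standard noisy mixture model with Gaussian covariates in $\mathbb R^d$, where $3d\le n\le d^{1+c}$ and $c>0$ is an absolute constant. With high probability, there is an open set of initializations from which AM takes at least $2^{d^c}$ iterations. In particular, the smoothed complexity of AM is superpolynomial at every noise level.

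## 1 Introduction

Given covariates and labels, mixed linear regression asks for a few lines such that each datapoint is explained well by one of them. Ghosh, Mazumdar, Pal and Sen (2022) study this task without a generative model. They take $k$-means as a guide and minimize the *min-loss*, which charges each point its smallest squared residual. The counterpart of Lloyd's $k$-means method is alternating minimization (AM): assign each point to its best line, refit the lines, and repeat.

Their analysis, which concerns a gradient version of AM, reuses one dataset in every iteration and starts near the optimum. Their experiments find AM fast, and sensitive to initialization. Far from the optimum, the usual concern is the quality of the point where AM stops. But once the dataset is fixed, classical AM is a walk on a finite set of partitions, and there is a second question:

> *On typical data, can a bad initialization make this walk long?*

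The analogy with $k$-means suggests that it cannot. Lloyd's method can take exponentially many iterations when the number of clusters grows with $n$ (Vattani, 2011). However, after a Gaussian perturbation of any bounded input, its expected running time is polynomial, even for the worst initialization (Arthur, Manthey and Röglin, 2011).

We show that the corresponding statement for regression is false. It fails with two lines and Gaussian covariates, and it fails when the labels follow the usual generative model.

### 1.1 Summary of Contributions

**Exponentially many iterations with two lines:** We construct datasets of $n$ points on which AM, started at random, visits $2^{\Omega(n)}$ partitions. This is optimal up to the constant in the exponent. (Section 3).

**Long runs in Gaussian data:** Our main result is that a sample from the standard noisy mixture model contains, with high probability, a run of length $2^{d^c}$. The result covers $n=Cd$ for every constant $C\ge3$, as well as $n=d\,\mathrm{polylog}\,d$. It rules out a polynomial smoothed analysis of AM. It also gives a strict local minimum near which gradient AM converges superpolynomially slowly. (Section 4).

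**A calibration lemma:** The slow construction needs many parameters to be correct to exponential precision. We show that, for any large family of pairwise separated subspaces, a Gaussian vector has prescribed projections on many of them to such precision. This lets us find the construction inside random data. (Section 4).

### 1.2 Related Work

Local convergence of AM under a generative model was proved by Yi, Caramanis and Sanghavi (2014), who also showed that the exact fitting problem is NP-hard. Ghosh and Ramchandran (2020) obtained a super-linear local rate. Ghosh and Mazumdar (2024) treat the agnostic setting with Gaussian covariates, and note that the guarantee of Ghosh et al. (2022) needs this assumption too. We are not aware of an earlier superpolynomial lower bound on the number of iterations of AM for mixed linear regression, even in the worst case.

The superpolynomial lower bounds for Lloyd's method by Arthur and Vassilvitskii (2006) and Vattani (2011) use a growing number of clusters. Smoothed lower bounds are known for some other algorithms, such as policy iteration (Christ and Yannakakis, 2023). There a hard instance is designed to survive the perturbation. In our main result no part of the data is designed.

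We borrow three ideas. Our recursion adds variables that rescale the target of a smaller least-squares problem, as in the long Lasso paths of Mairal and Yu (2012). Obtaining exponential precision from exponentially many choices is familiar from random number partitioning (Karmarkar et al., 1986). The calibration lemma uses an energy increment in the style of Frieze and Kannan (1999).

## 2 Problem Formulation

We are given $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R$. The min-loss of two lines is
$$L(\theta_1,\theta_2)=\frac1n\sum_{i=1}^n\min_{j\in\{1,2\}}(y_i-\langle x_i,\theta_j\rangle)^2 .$$

**Algorithm 1 (AM).** Starting from $(\theta_1,\theta_2)$, repeat until the partition no longer changes:

1. *Partition:* assign each point to the line with the smaller absolute residual.
2. *Refit:* replace each line by the least-squares fit to its part.

*Gradient AM* (Ghosh et al., 2022) replaces the refit by one gradient step on $L$.

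The runs we construct have no ties, and all their least-squares fits are unique. Our results therefore do not depend on conventions for these cases. In such a run, the loss decreases whenever the partition changes, so at most $2^n$ partitions are visited.

After the first partition, the run is unaffected by an invertible linear map of the covariates, by rescaling the labels, or by subtracting a linear function from the labels.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_{\min}$ for the least singular value, and $P_S$ for the orthogonal projection onto a subspace $S$. The matrix $D_O$ is the diagonal indicator of a set $O$.

## 3 A lower bound in the non-realizable setting

**Theorem 3.1.** *Let $K\ge1$, $d=4K+2$ and $n=20K+5$. Fix any distribution with a density for the initial pair $(\theta_1,\theta_2)$. There is a dataset with $\|x_i\|\le1$ and $|y_i|\le1$ on which AM takes at least $2^K$ iterations with probability at least $0.99$.*

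We go through a simpler process. A *system* $(Q,\beta,t)$ consists of a positive definite $m\times m$ matrix $Q$, a vector $\beta$, and positive thresholds $t_1,\dots,t_m$. For $O\subseteq[m]$, let $v(O)$ be the vector supported on $O$ with $Q_{OO}v_O=\beta_O$. Define the *force* $f(O)=\beta-Qv(O)$. The successor of $O$ is
$$O^+=\{a\in O: v_a(O)\ne0\}\ \cup\ \{a\notin O:|f_a(O)|>t_a\}.$$

**Lemma 3.2.** *For $K\ge0$ and $m=4K+1$, there is a system whose run $O_0=\emptyset,O_1,\dots,O_T=[m]$ has $T\ge2^K$ and satisfies the following.*

1. *In every state $O$ of the run, each $a\notin O$ has $\big||f_a|-t_a\big|\ge\mu t_a$, where $\mu=10^{-5K-2}$.*
2. *In every state, each nonzero $v_a$ has $|v_a|\ge1/10$. All entries of $v(O_T)$ are nonzero.*
3. *The number $g(O)=\langle\beta,v(O)\rangle$ lies in $[0,0.76]$ before time $T$, and in $[0.79,0.81]$ at time $T$.*
4. *We have $\|\beta\|\le2$, $\lambda I\preceq Q\preceq4I$ and $\lambda\le t_a\le2$, where $\lambda\ge2^{-O(m^2)}$.*

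Now think of $[m]$ as a set of movable datapoints, and of $O$ as those assigned to line 1. Suppose all other points stay with their lines. They then contribute a fixed quadratic $r^\top H_jr-2b_j^\top r$ to the objective of line $j$, where $r$ is its vector of residuals on the movable points. After refitting, these residuals are
$$\rho^1(O)=(H_1+D_O)^{-1}b_1,\qquad \rho^2(O)=(H_2+I-D_O)^{-1}b_2. \tag{1}$$

**Lemma 3.3.** *Take the system of Lemma 3.2, any $0<\eta\le1/40$, and any diagonal $H_1\succeq I/16$. Set*
$$b_1=H_1t,\qquad H_2=(I-\eta Q)^{-1}-I,\qquad b_2=(I-\eta Q)^{-1}\beta.$$
*Then $\eta\lambda I\preceq H_2\preceq5\eta I$. In every state of the run, $O^+=\{a:|\rho^1_a|<|\rho^2_a|\}$, and $\big||\rho^1_a|-|\rho^2_a|\big|\ge2^{-O(m^2)}$ for all $a$.*

*Proof Sketch:* Four new coordinates double the length of a run. The first enters when the old system finishes. The second makes every old coefficient vanish, which resets the old system. The third restarts it, and the fourth enters when it finishes again. Lemma 3.3 turns the thresholds into residuals of line 1 and the forces into residuals of line 2. Full proofs are in Appendix A.

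## 4 A lower bound for Gaussian data

Throughout, $c=1/1000$. We have not optimized this constant.

**Assumption 4.1.** We have $3d\le n\le d^{1+c}$ and
$$y_i=\langle x_i,\vartheta_i\rangle+\sigma\xi_i,\qquad x_i\sim N(0,I_d),\quad\xi_i\sim N(0,1),\quad\sigma>0.$$
The $\vartheta_i$ have a common distribution with $\mathbb E\|\vartheta_i-\mathbb E\vartheta_i\|^2\le\sigma^2d^{c}$. All the variables $x_i,\vartheta_i,\xi_i$ are independent.

This includes mixtures of any number of lines, with any weights and bounded signal-to-noise ratio. It also includes a single noisy line, and labels that are pure noise.

**Theorem 4.2.** *Under Assumption 4.1, with probability $1-o(1)$ as $d\to\infty$, there is a nonempty open set of initializations from which AM with two lines takes at least $2^{d^c}$ iterations.*

**Corollary 4.3 (Smoothed complexity).** *Place $n=3d$ datapoints at the origin of $\mathbb R^{d+1}$, and perturb each by $N(0,\sigma^2I)$. For every $\sigma>0$, the expected number of iterations of AM from its worst initialization is $2^{n^{\Omega(1)}}$.*

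This is the case $\vartheta_i=0$, after rescaling the covariates. The same quantity for Lloyd's method is polynomial in $n$ and $1/\sigma$ (Arthur et al., 2011).

**Corollary 4.4 (Gradient AM).** *Under Assumption 4.1, with probability $1-o(1)$, the min-loss has a strict local minimum with the following property. From some arbitrarily close initializations, gradient AM with any fixed step size at most $2^{d^c}$ needs at least $2^{d^c}$ steps to halve its distance to that minimum.*

**Remark 4.5 (Initialization).** The initializations in Theorem 4.2 depend on the data, and we do not claim that a random start finds them. In the long run, one line is very steep and holds about $d$ points. The loss changes by tiny amounts, so a tolerance-based stopping rule would end the run early. As in the results for $k$-means, we count iterations until the partition is stable.

The main tool is the following lemma.

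**Lemma 4.6 (Calibration).** *Let $A$ exceed an absolute constant, let $1\le r\le A$, and let $z$ be a standard Gaussian vector. Suppose that for each $B$ in a finite family $\mathcal F$ we are given:*

- *an $r$-dimensional subspace $S_B$, such that unit vectors from $S_B$ and $S_{B'}$ are at distance at least $1/A$ whenever $B\ne B'$;*
- *a measurable target set $\mathcal T_B\subseteq S_B$ of volume $V\le1$, contained in the ball of radius $A$ about the origin;*
- *a bad event, whose conditional probability given $P_{S_B}z$ is at most $e^{-2A^{28}}$.*

*If $V|\mathcal F|\ge e^{2A^{28}}$, then with probability at least $1-A^{-2}$, there are at least $e^{-A^{28}}V|\mathcal F|$ members $B$ for which $P_{S_B}z\in\mathcal T_B$ and the bad event does not occur.*

*Proof Sketch of Theorem 4.2:* We reserve $m$ movable points. Each way of giving $d$ of the remaining points to line 2 defines quadratics as in (1). We reveal the data one column at a time, and each time retain only the choices whose quadratics match Lemma 3.3. The requirements on each new column are linear, so Lemma 4.6 applies.

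One additional column makes line 2 very steep while it almost interpolates its own $d$ points. It then neither loses these points nor attracts the fixed points of line 1. Only the movable points change sides, and they follow Lemma 3.2. Full proofs are in Appendices B and C.

## 5 Conclusion

Noise removes the long runs of Lloyd's method, whereas for two regression lines a sample of pure noise already contains long runs. We leave open whether AM from a random start is always fast on perturbed data, and whether long runs persist for noiseless labels or for $n$ much larger than $d^{1+c}$.

# Appendix

## A Proofs from Section 3

### Proof of Lemma 3.2

For $K=0$, take $Q=5/4$, $\beta=1$ and $t=1/2$.

Given a system for $K$, put $\gamma=\mu/100\le10^{-4}$ and $\alpha=(1,-5,7,0)^\top$. Let $G$ be the $4\times4$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Define
$$Q'=\begin{pmatrix}G&-\gamma\alpha\beta^\top\\-\gamma\beta\alpha^\top&\gamma Q\end{pmatrix},\qquad\beta'=\begin{pmatrix}e_1\\\gamma\beta\end{pmatrix},$$
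$$t'=\big(1+0.77\gamma,\ \tfrac14,\ \tfrac14,\ \tfrac14+3(0.77\gamma);\ \gamma t\big).$$

By item 3, $\beta^\top Q^{-1}\beta\le1$. Hence, for all $z$ and $v$,
$$|2\langle\alpha,z\rangle\langle\beta,v\rangle|\le150\|z\|^2+\tfrac12v^\top Qv.$$
The eigenvalues of $G$ lie in $[0.38,3.62]$, so
$$\operatorname{diag}(0.36I,\gamma Q/2)\preceq Q'\preceq\operatorname{diag}(3.64I,3\gamma Q/2).$$
This gives item 4 with $\lambda'=\gamma\lambda/2$.

Let $(q,O)$ denote the state consisting of the first $q$ new coordinates and a state $O$ of the old run. Let $z\in\mathbb R^4$ be the new part of its coefficient vector, and put
$$s=1+\langle\alpha,z\rangle,\qquad\omega=\gamma g(O)s.$$
The old coordinates have coefficients $s\,v(O)$ and forces $\gamma s\,f(O)$. The forces on the new coordinates are $e_1-Gz+\omega\alpha$, and $g'=z_1+\omega$. Setting the first $q$ new forces to zero gives the following table.

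| $q$ | $(z_1,\dots,z_q)$ | $s$ | forces on new coordinates $q+1,\dots,4$ |
|---|---|---|---|
| 0 | none | $1$ | $1+\omega,\ -5\omega,\ 7\omega,\ 0$ |
| 1 | $(1+\omega)/2$ | $(3+\omega)/2$ | $(1-9\omega)/2,\ 7\omega,\ 0$ |
| 2 | $(\frac23-\omega,\ \frac13-3\omega)$ | $14\omega$ | $\frac13+4\omega,\ 0$ |
| 3 | $(\frac34,\ \frac12-\omega,\ \frac14+3\omega)$ | $1+26\omega$ | $\frac14+3\omega$ |
| 4 | $\frac15(4+3\omega,\ 3+\omega,\ 2+24\omega,\ 1+12\omega)$ | $(8+166\omega)/5$ | none |

Since $0\le\gamma g(O)\le10^{-4}$, we have $s=\omega=0$ when $q=2$. In the other rows, $1\le s\le2$ and $0\le\omega\le2\gamma$. When $q=3$, we have more precisely $s\le1+27\gamma=1+0.27\mu$.

The run is therefore as follows.

- While $q=0$, we have $s=1$, and the old system follows its run. The force on new coordinate 1 is $1+\gamma g(O)$. By item 3, it exceeds its threshold exactly when $O=O_T$.
- In state $(1,O_T)$, all old coefficients are nonzero, and new coordinate 2 enters.
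- In state $(2,O_T)$, all old coefficients vanish, and new coordinate 3 enters. The next state is $(3,\emptyset)$.
- While $q=3$, item 1 shows that the old system repeats its run, with relative margin at least $\mu/2$. We have $g(O)s<0.765$ before the end and $g(O_T)s\ge0.79$. So new coordinate 4 enters exactly when $O=O_T$.

No other new coordinate enters, and none leaves, since all displayed entries of $z$ are at least $1/10$. The run ends at $(4,O_T)$ after $2T+4$ steps.

Every threshold comparison has relative margin at least $\gamma/1000=10^{-5}\mu$, which is item 1. Item 2 holds because $s=0$ or $s\ge1$. Item 3 follows from $g'=z_1+\omega$ and the table. ∎

### Proof of Lemma 3.3

The bounds on $H_2$ follow from $\lambda I\preceq Q\preceq4I$. Multiplying the equation for $\rho^2$ by $I-\eta Q$ gives
$$(I-D_O)\rho^2+\eta QD_O\rho^2=\beta.$$
Thus $\rho^2_a=v_a/\eta$ for $a\in O$, and $\rho^2_a=f_a$ for $a\notin O$.

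If $a\notin O$, then $\rho^1_a=t_a$, and the comparison is exactly the threshold test. If $a\in O$, then $\rho^1_a\in[t_a/17,t_a]$, while $|\rho_a^2|$ is either $0$ or at least $4$. The gaps follow from items 1 and 4 of Lemma 3.2. ∎

### Proof of Theorem 3.1

Use Lemma 3.3 with $H_1=I$ and $\eta=1/40$, and let $d=m+1$. The movable points are $((e_a,0),\,0)$ for $a\in[m]$.

For $j\in\{1,2\}$ and $a\in[m]$, let $u_{ja}$ be row $a$ of $(H_j/2)^{1/2}$, and let $\ell_{ja}$ be entry $a$ of $-(2H_j)^{-1/2}b_j$. Give line $j$ the two *anchors*
$$\big((u_{ja},\pm1),\ \ell_{ja}\pm(-1)^j\Lambda\big).$$
There are $5m=n$ points in all. A line $\theta=(-r,w)$ has residuals $r$ on the movable points. Its squared error on the anchors of line $j$ is
$$r^\top H_jr-2b_j^\top r+2m\big(w-(-1)^j\Lambda\big)^2+\text{const}.$$
So the refitted line $j$ has $w=(-1)^j\Lambda$ and $r=\rho^j(O)$.

Along the run, an anchor's residual to its own line does not depend on $\Lambda$, and its absolute residual to the other line tends to infinity with $\Lambda$. For large $\Lambda$, no anchor moves. By Lemma 3.3, AM started at the partition $O=\emptyset$ follows the run of Lemma 3.2.

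All comparisons are strict, so this remains true if the movable points are changed to $((e_a,\iota),\iota)$ for a small $\iota>0$. With $\Lambda$ large enough, the product $x_{i,d}\,y_i$ is now negative on the anchors of line 1 and positive on all other points.

Rescale the labels to lie in $[-1,1]$. Multiply the first $m$ covariates by $\epsilon^2$ and the last by $\epsilon$. Initially, a point goes to line 2 when
$$\langle x,\theta_2-\theta_1\rangle\big(2y-\langle x,\theta_1+\theta_2\rangle\big)>0.$$
For almost every initial pair and all sufficiently small $\epsilon$, this expression has the sign of $x_d\,y\,(\theta_2-\theta_1)_d$. The first partition is then $O=\emptyset$, up to exchanging the lines. A small enough $\epsilon$ gives probability $0.99$ and $\|x_i\|\le1$. ∎

## B Proof of Lemma 4.6

Let the columns of $U_B$ be an orthonormal basis of $S_B$. Call $B$ *degenerate* for a subspace $W$ if $\sigma_{\min}(P_{W^\perp}U_B)<1/(4A)$.

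Each degenerate $B$ has a unit vector in $S_B$ within $1/(4A)$ of $W$. The projections of these vectors onto $W$ are $1/(2A)$-separated. By comparing volumes,
$$\#\{B\text{ degenerate for }W\}\le(1+4A)^{\dim W}\le e^{A^{23}}\qquad\text{if }\dim W\le2A^{22}. \tag{2}$$

**Step 1: removing common directions.** Start with $W=\{0\}$ and $\mathcal G=\mathcal F$. Suppose some $W'\perp W$ of dimension at most $r$ has $\|P_{W'}U_B\|\ge A^{-10}$ for at least $e^{-A^6}|\mathcal G|$ members of $\mathcal G$. Keep only these members, replace $W$ by $W\oplus W'$, and repeat.

For each retained member, a step increases $\|P_WU_B\|_F^2$ by at least $A^{-20}$. This quantity is at most $r\le A$, so there are at most $A^{21}$ steps. At the end,
$$\dim W\le A^{22},\qquad|\mathcal G|\ge e^{-A^{27}}|\mathcal F|.$$

**Step 2: the first moment.** Gaussian concentration gives $\Pr(\|U_B^\top P_Wz\|>A)\le e^{-A}$. With probability at least $1-4e^{-A}$, three quarters of $\mathcal G$ therefore satisfy $\|U_B^\top P_Wz\|\le A$. Condition on such a value of $P_Wz$. Let $\mathcal H$ consist of those members that are also nondegenerate for $W$. By (2), $|\mathcal H|\ge|\mathcal G|/2$.

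For $B\in\mathcal H$, the vector $U_B^\top P_{W^\perp}z$ has covariance $\Gamma_B$ with $(4A)^{-2}I\preceq\Gamma_B\preceq I$. Put $Y_B=\Gamma_B^{-1/2}U_B^\top P_{W^\perp}z$, which is standard Gaussian.

Say that $B$ *hits* if $P_{S_B}z\in\mathcal T_B$. This means that $Y_B$ lies in a set of volume at least $V$ inside the ball of radius $8A^2$. So each $B\in\mathcal H$ hits with probability at least $Ve^{-A^5}$. The number $Y$ of hits in $\mathcal H$ has mean
$$\nu\ge\tfrac12e^{-A^5}V|\mathcal G|\ge4e^{-A^{28}}V|\mathcal F|\ge e^{A^{28}}.$$

**Step 3: the second moment.** Fix $B\in\mathcal H$, and let $W'$ be the range of $P_{W^\perp}U_B$. There are three kinds of $B'\in\mathcal H$.

(a) Suppose $\|P_{W'}U_{B'}\|<A^{-10}$. The cross-covariance of $Y_B$ and $Y_{B'}$ has norm at most $\delta=4A^{-9}$. On the product of the two balls of radius $8A^2$, the ratio of their joint density to the product of their densities is at most
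$$(1-\delta^2)^{-r/2}e^{64A^4\delta}\le1+A^{-4}.$$

(b) Suppose (a) fails and $B'$ is nondegenerate for $W\oplus W'$. By Step 1, there are at most $e^{-A^6}|\mathcal G|$ such members. The projection $P_{W\oplus W'}z$ determines whether $B$ hits. Given this projection, $B'$ hits with probability at most $(4A)^rV$.

(c) By (2), at most $e^{A^{23}}$ members remain. They include $B$ itself.

Summing over pairs,
$$\frac{\operatorname{Var}Y}{\nu^2}\le A^{-4}+\frac{e^{-A^6}|\mathcal G|(4A)^rV+e^{A^{23}}}{\nu}\le2A^{-4}.$$
By Chebyshev's inequality, $Y\ge2e^{-A^{28}}V|\mathcal F|$ except with probability $8A^{-4}$.

**Step 4: bad events.** Remove the conditioning. The density of $P_{S_B}z$ is at most $1$, so the expected number of hits whose bad event occurs is at most $e^{-2A^{28}}V|\mathcal F|$. By Markov's inequality, there are at most $e^{-A^{28}}V|\mathcal F|$ of them, except with probability $e^{-A^{28}}$. The three failure probabilities sum to less than $A^{-2}$. ∎

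## C Proofs of Theorem 4.2 and Corollary 4.4

We use two facts about standard Gaussian matrices.

- **(G1)** For an $a\times b$ matrix with $a\ge b$, all singular values lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** For a $d\times d$ matrix, $\Pr(\sigma_{\min}\le t/\sqrt d)\le2.35t$ (Sankar et al., 2006).

By the invariances of Section 2, we may assume $\mathbb E\vartheta_i=0$ and $\sigma=1$. Set
$$K=\lceil d^c\rceil,\quad m=4K+1,\quad p=m+1,\quad A=d^{1/150},\quad\tau=e^{-A^{29}}.$$
For large $d$, both $p$ and $n/d$ are at most $A^{1/5}$.

The letter $M$ denotes a quantity bounded by $2^{O(m^2)}$, which may change from line to line. Polynomials in $d$ are of this form, and $M\sqrt\tau\to0$. Take $H_2$ and $b_2$ from Lemma 3.3 with $\eta=1/(40d)$.

### C.1 Coordinates

Call $p$ of the datapoints *special*, and index them by $0,\dots,m$. The rest form the *background*. Subscripts sp and bg refer to these two sets.

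Apply Gram–Schmidt to the special covariates in reverse order. After the resulting rotation of $\mathbb R^d$,
$$X_{\rm sp}=[R\ \ 0],\qquad X_{\rm bg}=[Z\ \ N].$$
Here $R$ is $p\times p$ and upper triangular, with a positive diagonal and independent $N(0,1)$ entries above it. The matrices $Z=[z_0,\dots,z_m]$ and $N$ are independent standard Gaussian matrices, independent of $R$.

Put $\tilde Z=ZR^{-1}$ and $\tilde y=y_{\rm bg}-\tilde Zy_{\rm sp}$. The columns of $\tilde Z$ satisfy
$$z_a=R_{aa}\tilde z_a+\sum_{b<a}R_{ba}\tilde z_b. \tag{3}$$
A line is specified by its residuals $r\in\mathbb R^p$ on the special points and its last $d-p$ coefficients $\psi$. Its background residuals are $\tilde y+\tilde Zr-N\psi$.

For a set $J$ of at least $d$ background points, let $N_J$ be $N$ with the rows outside $J$ set to zero. Let $\Pi_J$ be the projection onto
$$E_J=\{w:\operatorname{supp}w\subseteq J,\ N^\top w=0\}.$$
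Consider the least-squares fit to $J$ together with a set $S$ of special points. After eliminating $\psi$, its vector $r$ minimizes
$$\|\Pi_J(\tilde y+\tilde Zr)\|^2+\sum_{a\in S}r_a^2. \tag{4}$$
Its residuals on $J$ are the entries of $\Pi_J(\tilde y+\tilde Zr)$. Its residual at a background point $i\notin J$ is
$$\langle w_{J,i},\ \tilde y+\tilde Zr\rangle,\qquad w_{J,i}=e_i-N_J(N_J^\top N_J)^{-1}N^\top e_i. \tag{5}$$

### C.2 Candidate partitions

Fix a family $\mathcal F$ of $\lceil e^{d^{1/4}}\rceil$ background sets of size $d$, with $|B\setminus B'|\ge d/4$ for distinct members. To obtain it, choose one point from each of $d$ disjoint pairs according to a binary code of distance $d/4$. A greedy construction gives such a code with at least $e^{d/8}$ words.

For a candidate $B\in\mathcal F$, write $C$ for its complement in the background. Almost surely $\dim E_B=p$ and $\dim E_C=n-2d\ge d$. Let $U_B$ be an orthonormal basis of $E_B$, chosen as a function of $N$. Define
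$$F_B=\operatorname{range}(\Pi_CZ),\qquad S_B=E_B\oplus F_B.$$

**Lemma C.1.** *With probability $1-o(1)$, the following hold.*

1. *The singular values and diagonal entries of $R$ lie in $[\sqrt d/2,2\sqrt d]$. Its off-diagonal part has Frobenius norm at most $p$. Also $\|\tilde Z\|\le4\sqrt{n/d}$.*
2. *Every candidate has $\sigma_{\min}(\Pi_CZ)\ge\sqrt d/2$, and $\|\Pi_Be_i\|^2\le1/2$ for all $i$.*
3. *For distinct candidates, unit vectors from $S_B$ and $S_{B'}$ are at distance at least $1/A$.*
4. *At least half of the candidates have $\|w_{J,i}\|\le d^2$ for $J\in\{B,C\}$ and all $i\notin J$.*

*Proof.* Item 1 follows from (G1) and the law of large numbers.

Given $N$, the matrix $\Pi_CZ$ is standard Gaussian in a basis of $E_C$. By rotation invariance, $E_B$ and $F_B$ are uniformly distributed $p$-dimensional subspaces of $\mathbb R^B$ and $\mathbb R^C$ respectively. Each can thus be represented as the range of a Gaussian matrix. By (G1), item 2 fails with probability $e^{-\Omega(d)}$ for each candidate.

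For item 3, let $\kappa=\frac18\sqrt{d/n}$ and $J=B\setminus B'=B\cap C'$. By the same representation and (G1), except with probability $e^{-\Omega(d)}$,
$$\|w_J\|\ge\kappa\|w\|\qquad\text{for all }w\in E_B\cup F_{B'},$$
where $w_J$ is the restriction of $w$ to $J$.

Given $N$, the entries of $U_B^\top\Pi_{C'}Z$ are centered Gaussians of variance at most $1$. They are all at most $d^{1/5}$ in absolute value, except with probability $2p^2e^{-d^{2/5}/2}$. With item 2, this gives, for $e\in E_B$ and $f'\in F_{B'}$,
$$|\langle e_J,f'_J\rangle|=|\langle e,f'\rangle|\le2pd^{-3/10}\|e\|\|f'\|\le\tfrac12\kappa^2\|e\|\|f'\|.$$
A union bound makes these estimates hold for all pairs of candidates.

Now take unit vectors $u=e+f\in S_B$ and $u'=e'+f'\in S_{B'}$. On $J$, their difference equals $e-f'$. Hence
$$\|(u-u')_J\|^2\ge\tfrac12\kappa^2\big(\|e\|^2+\|f'\|^2\big).$$
Adding the corresponding bound on $B'\setminus B$ gives $\|u-u'\|\ge\kappa\ge1/A$.

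Finally, (G1) gives $\|N\|\le3\sqrt n$. For each candidate, (G2) gives $\sigma_{\min}(N_B),\sigma_{\min}(N_C)\ge1/d$, except with probability $O(d^{-1/2})$. Item 4 follows from (5) and Markov's inequality. ∎

Reveal the special covariates and $N$, and retain the candidates of item 4. We now apply Lemma 4.6 a total of $p+1$ times, each time conditionally on what has been revealed. The hypotheses of each application are determined by the revealed variables. We check that they hold unless Lemma C.1, an earlier application, or one of the further high-probability events named below fails. The total failure probability is then $o(1)+(p+1)A^{-2}=o(1)$.

Every target will be a ball of dimension at most $2p$ and radius between $\tau^2$ and $2\sqrt d\,\tau^2$. Its volume satisfies $e^{-5pA^{29}}\le V\le1$. All the selections together therefore retain at least an $e^{-A^{30}}$ fraction of $\mathcal F$. Since $|\mathcal F|\ge e^{A^{37}}$, the size hypothesis of Lemma 4.6 holds throughout.

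### C.3 Calibrating the covariates

Let $\Xi^\circ=\operatorname{diag}(\tau,H_2^{1/2})$. For $a=0,\dots,m$, reveal $z_a$, and use the subspaces
$$S_{B,a}=E_B\oplus\operatorname{span}\{\Pi_Cz_b:b<a\}\subseteq S_B.$$
Retain the candidates with
$$\|P_{S_{B,a}}\tilde z_a-U_B\Xi^\circ e_a\|\le\tau^2. \tag{6}$$
By (3), this asks $P_{S_{B,a}}z_a$ to lie in a ball of radius $R_{aa}\tau^2$. The center is already determined, and its norm is at most $1+4p\sqrt{n/d}\le A/2$.

When $a=0$, we also require
$$|\langle w_{B,i},\tilde z_0\rangle|\ge\sqrt\tau\qquad\text{for all }i\in C. \tag{7}$$
Given the entries of $z_0$ on $B$, each $\langle w_{B,i},z_0\rangle$ is Gaussian with variance $1$. So (7) fails with conditional probability at most $2n\sqrt{d\tau}\le e^{-2A^{28}}$, and its failure is an admissible bad event.

For a surviving candidate, define
$$\Xi=U_B^\top\tilde Z\operatorname{diag}(1/\tau,1,\dots,1),\qquad\hat H_2=\Xi^\top\Xi,\qquad\hat H_1=\tilde Z^\top\Pi_C\tilde Z.$$
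By (6), each column of $\Xi$ is within $\tau$ of the corresponding column of $\operatorname{diag}(1,H_2^{1/2})$.

For $b<a$, the vector $\Pi_C\tilde z_b$ lies in $S_{B,a}$ and is orthogonal to $E_B$. So (6) bounds the off-diagonal entries of $\hat H_1$ by $M\tau^2$. By Lemma C.1, the eigenvalues of $\hat H_1$ lie in $[1/16,16n/d]$.

Write the diagonal part of $\hat H_1$ as $\operatorname{diag}(h_0,H_1)$, and let $b_1=H_1t$ as in Lemma 3.3. We have shown that
$$\|\hat H_1-\operatorname{diag}(h_0,H_1)\|\le M\tau,\qquad\|\hat H_2-\operatorname{diag}(1,H_2)\|\le M\tau. \tag{8}$$
The four matrices in (8), the matrix $\Xi$, and all their inverses have norm at most $M$.

### C.4 Calibrating the labels

Put $\zeta_i=\langle x_i,\vartheta_i\rangle$. Given the covariates, these variables are independent and centered. Their variances are $x_i^\top\Sigma x_i$, where $\Sigma$ is the covariance of $\vartheta_i$. With probability $1-o(1)$, all these variances are at most $O(\log n)\operatorname{tr}\Sigma\le A^{1/5}$. In that case, every surviving candidate has
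$$\mathbb E\big[\|P_{S_B}(\zeta_{\rm bg}-\tilde Zy_{\rm sp})\|^2\ \big|\ X\big]=O(A^{3/5}).$$

Reveal all the $\vartheta_i$ and the special labels. By Markov's inequality, with probability $1-o(1)$, the norm above is at most $A/2$ for at least half of the survivors. Retain these. It remains to reveal the standard Gaussian vector $\xi_{\rm bg}$, and
$$\tilde y=\xi_{\rm bg}+\zeta_{\rm bg}-\tilde Zy_{\rm sp}.$$

Let $\hat b_j=(0,b_j)\in\mathbb R^p$, and define
$$y_B^*=-U_B\big(\Xi e_0+\tau\,\Xi^{-\top}\hat b_2\big)-\tau\,\Pi_C\tilde Z\hat H_1^{-1}\hat b_1.$$
This vector lies in $S_B$ and has norm at most $2$. Apply Lemma 4.6 to $\xi_{\rm bg}$, requiring
$$\|P_{S_B}\tilde y-y_B^*\|\le\tau^2, \tag{9}$$
$$|\langle w_{C,i},\tilde y\rangle|\ge\sqrt\tau\qquad\text{for all }i\in B. \tag{10}$$

The failure of (10) is an admissible bad event. Indeed, $w_{C,i}$ equals $e_i$ on $B$, and $F_B$ is supported on $C$. So the squared distance from $w_{C,i}$ to $S_B$ is at least $1-\|\Pi_Be_i\|^2\ge1/2$. Given $P_{S_B}\xi_{\rm bg}$, condition (10) therefore fails with probability at most $2d\sqrt\tau\le e^{-2A^{28}}$.

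With probability $1-o(1)$, some candidate survives all the stages. Also $\|\tilde y\|\le n$ with probability $1-o(1)$, by Markov's inequality. Fix a surviving candidate $B$.

### C.5 The run

Let $O$ be a state of the run in Lemma 3.2. Assign $C\cup\{0\}\cup O$ to line 1 and $B\cup([m]\setminus O)$ to line 2. Let $r^1$ and $r^2$ be the special residuals after refitting, and put
$$r'=(\tau r^2_0-1,\ r^2_1,\dots,r^2_m).$$
By (9),
$$U_B^\top(\tilde y+\tilde Zr^2)=\Xi r'-u,\qquad\text{where }\|u-\tau\,\Xi^{-\top}\hat b_2\|\le\tau^2.$$
The normal equations for (4) are thus
$$(\hat H_1+D_{O\cup\{0\}})\,r^1=\tau\hat b_1+O(M\tau^2),\qquad(\hat H_2+D_{[m]\setminus O})\,r'=\tau\hat b_2+O(M\tau^2).$$
Both fits are unique. Comparing with (1) and using (8), we obtain
$$r^1=\tau\,(0,\rho^1(O))+O(M\tau^2),\qquad r'=\tau\,(0,\rho^2(O))+O(M\tau^2). \tag{11}$$
In particular, $\|r^1\|,\|r'\|\le M\tau$ and $r^2_0\ge1/(2\tau)$. We now compare absolute residuals to find the next partition.

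- **Special points $1,\dots,m$.** By Lemma 3.3, the main terms in (11) are separated by at least $\tau/M$, which exceeds the errors. Exactly the points of $O^+$ go to line 1.
- **Special point $0$.** Its residual is at most $M\tau$ to line 1 and at least $1/(2\tau)$ to line 2. It stays with line 1.
- **Points of $B$.** Their residuals to line 2 are at most $\|\Xi r'-u\|\le M\tau$. By (5) and (10), their residuals to line 1 are at least $\sqrt\tau-M\tau$. They stay with line 2.
- **Points of $C$.** Their residuals to line 1 are at most $n+1$. By (5) and (7), their residuals to line 2 are at least $1/(2\sqrt\tau)-d^2(n+1)$. They stay with line 1.

So AM maps the partition for $O$ to the partition for $O^+$. Initialized at the least-squares fits for $O=\emptyset$, it visits $O_1,\dots,O_T$, where $T\ge2^K\ge2^{d^c}$. All comparisons are strict, so every initialization in a neighborhood produces the same partitions. This proves Theorem 4.2. ∎

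### C.6 Proof of Corollary 4.4

At the final state $O_T=[m]$, the partition is stable without ties and both fits are unique. The two lines therefore form a strict local minimum of $L$, and the part of line 2 is exactly $B$.

Consider the direction $\theta$ with $X_{\rm sp}\theta=e_0$ whose remaining coefficients minimize $\|X_B\theta\|$. It satisfies
$$\|\theta\|\ge\frac1{2\sqrt d},\qquad\|X_B\theta\|=\|\Pi_B\tilde z_0\|\le2\tau.$$
So the least eigenvalue $\lambda_0$ of $X_B^\top X_B$ lies in $(0,16d\tau^2]$.

Displace line 2 slightly along a corresponding eigenvector. Gradient AM with step size $h\le2^{d^c}$ keeps the partition and line 1 fixed. At each step it multiplies the displacement by $1-2h\lambda_0/n\in[1-\tau,1)$. Halving the displacement takes at least $1/(2\tau)\ge2^{d^c}$ steps. ∎
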